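# The cost of tuning Tikhonov regularizers and other ordered smoothers under non-Euclidean losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellec and Yang showed that, under squared Euclidean loss, the best member of any family of ordered linear smoothers can be matched up to an additive term $C\sigma^2$. We ask whether this is a property of the estimators or of the loss, and we determine the worst-case regret up to constants for two classes of losses. For the loss $\sum_{i=1}^n|\hat\mu_i-\mu_i|^p$, it is $\sigma^pn^{(p-2)/(2p-2)}$ if $p$ is an even integer and $\sigma^pn/(\log n)^{p/2}$ for every other $p\ge1$. Thus $p=2$ is the only exponent for which tuning is cost-free. The upper bounds hold for grids of any size. The lower bounds hold for all estimators, already for Ridge regression with two tuning parameters. For a quadratic loss with condition number $\kappa$ and a family of $M$ ordered smoothers, the worst-case regret is $\sigma^2$ times the sum of the $\lceil\log(2\min(M,\kappa))\rceil$ largest eigenvalues of the loss.

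## 1. Introduction

Let $y\in\mathbb R^n$ be a response vector, $X$ a design matrix with $n$ rows and $K$ a positive definite penalty matrix. The Tikhonov regularizer with tuning parameter $\lambda>0$ minimizes $\|Xw-y\|^2+\lambda w^TKw$. Its fitted values are $Ay$ with
$$A=X(X^TX+\lambda K)^{-1}X^T.\tag{1.1}$$
The case $K=I$ is Ridge regression.

**Problem statement.** We work in the model
$$y=\mu+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2I_n),$$
where $\sigma$ is known and $\mu\in\mathbb R^n$ is arbitrary. For a family of matrices $F=\{A_1,\dots,A_M\}$ and $p\ge1$, the minimax regret is
$$\mathcal R_p(F)=\inf_{\hat\mu}\sup_{\mu\in\mathbb R^n}\Big(\mathbb E\|\hat\mu-\mu\|_p^p-\inf_{A\in F}\mathbb E\|Ay-\mu\|_p^p\Big).$$
The first infimum is over all estimators. For $W\succeq0$, we define $\mathcal R_W(F)$ in the same way with the loss $\|v\|_W^2=v^TWv$. Such losses arise when predictions are evaluated at new design points.

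Bellec and Yang [4] proved that $\mathcal R_2(F)\le C\sigma^2$ for every grid of Tikhonov regularizers with a common penalty matrix. The bound depends on neither $n$ nor $M$. This suggests two questions.

- For which losses is the regret free of the dimension $n$, and what is its order otherwise?
- For which losses is it free of the grid size $M$?

**Ordered linear smoothers.** The following notion is due to Kneip [10].

**Definition 1.** A family of symmetric matrices is *ordered* if its members commute, satisfy $0\preceq A\preceq I$, and are totally ordered by $\preceq$.

For fixed $X$ and $K$, the matrices (1.1) form an ordered family.

**Overview of the literature.** Under squared Euclidean loss, the regret bounds of [10, 6] for ordered families grow with the oracle risk. This dependence was removed in [4], using the $Q$-aggregation procedure of [8]. For arbitrary families the optimal regret is $\sigma^2\log M$ [3], and optimal rates for convex and linear aggregation were recently obtained in [14].

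Less is known for other losses. Goldenshluger [9] selects among fixed candidates in $\ell_p$ norm, with leading constant 3. Mukherjee, Brown and Rusmevichientong [13] tune linear shrinkage for prediction under check loss. They use Hermite approximations of the risk and obtain total regret $o(n)$ when the future variance is large enough. We know of no earlier determination of the minimax regret of ordered smoothers for any $p\ne2$.

The distinction between even and other exponents is classical in the estimation of norms [11, 5, 7]. We borrow from that literature the ideas of smoothing the loss and of constructing indistinguishable priors. Its lower bounds do not apply here, because an estimator of $\mu$ need not estimate any risk, and a nonlinear estimator may beat every member of $F$. We need priors under which that escape is also unavailable. The use of uniform convexity of $\ell_p$ to obtain fast rates is familiar from learning theory [12].

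**Cost-free tuning depends on the loss.** We show that the worst case of $\mathcal R_p(F)/\sigma^p$ over ordered families has the exact order
$$\psi_p(n)=\begin{cases}n^{(p-2)/(2p-2)}&\text{if }p\in\{2,4,6,\dots\},\\[2pt] n/(\log n)^{p/2}&\text{otherwise.}\end{cases}$$
For $p=1,2,3,4$ this equals $n/\sqrt{\log n}$, $1$, $n/(\log n)^{3/2}$ and $n^{1/3}$. So under $\ell_p$ losses the grid size is always free, while the dimension is free only for $p=2$. Quadratic losses behave in the opposite way. For a given grid size the regret is bounded independently of the dimension, but the factor $\log M$ returns, capped by the logarithm of the condition number.

**Notation.** The Euclidean norm is $\|\cdot\|$, moment norms are $\|\cdot\|_{L^x}$, and $Z$ is a standard normal variable with density $\varphi$. The vector of ones is $\mathbf 1$, and $p'=p/(p-1)$. Positive constants $c,C$ depend only on $p$ and may change from line to line. For quadratic losses they are absolute. By scaling, we take $\sigma=1$ in all constructions and proofs.

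## 2. Construction of the estimator

Suppose that $F$ is a union of $q$ ordered families; the main case is $q=1$. Put $\tau=\log(nq)$ and $T=C_*\tau$, where $C_*\ge1$ is a large constant depending on $p$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. The residual of a matrix $A$ is $r=r(A)=(I-A)y$.

For $p=2$ we use the estimator of [4]. For $p\ne2$ we choose a matrix $\hat A$ as described below and output
$$\hat\mu=y-[r(\hat A)]_T,\tag{2.1}$$
where $[\cdot]_T$ clips each coordinate to $[-T,T]$.

*Even $p\ge4$.* The loss of $Ay$ in coordinate $i$ is $(r_i-\varepsilon_i)^p$. We replace it by $\Lambda(\varepsilon_i,r_i)$, where
$$\Lambda(z,r)=r^p-\tfrac12(|r|-T)_+^p+\chi(r/T)\{(r-z)^p-r^p\}=\sum_{k=0}^pz^kf_k(r).$$
The last equality defines the functions $f_k$. The criterion
$$\operatorname{Crit}(A)=\sum_{i=1}^n\sum_{k=0}^p\sum_{l=0}^k\binom kl\,\mathbb E[Z^{k-l}]\,(1-A_{ii})^lf_k^{(l)}(r_i)$$
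will be seen to be unbiased for this surrogate loss. Write $A^{jk}=(A_j+A_k)/2$, and set $\hat A=A^{\hat\jmath\hat k}$ with
$$(\hat\jmath,\hat k)\in\mathop{\rm arg\,min}_{j,k}\big\{2\operatorname{Crit}(A^{jk})+\operatorname{Crit}(A_j)+\operatorname{Crit}(A_k)\big\}.\tag{2.2}$$
With Mallows' criterion in place of $\operatorname{Crit}$, this would be $Q$-aggregation restricted to midpoints. Aggregates supported on two estimators go back to Audibert [2].

*Other $p$.* Let $\omega^2=(\log n)/(20p)$. For $|v|\le1$, let $k_v$ be the function with Fourier transform $\chi(t/\omega)e^{-vt^2/2}$. Set
$$U(r,v)=\int|r-x|^pk_v(x)\,dx,\qquad\operatorname{Crit}(A)=\sum_{i=1}^nU(r_i,2A_{ii}-1).$$
This applies the heat flow to the loss for the possibly negative time $2A_{ii}-1$, after removing high frequencies. For $p=2$ it would give Mallows' criterion. Let $\hat A$ minimize $\operatorname{Crit}$ over those $A\in F\cup\{I\}$ that satisfy $\|r(A)\|_p\le\tau n^{1/p}$.

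## 3. Optimal regret for ordered linear smoothers under $\ell_p$ loss

**Theorem 3.1.** *For every $p\ge1$ there are $c,C,n_0>0$ such that the following holds for $n\ge n_0$.*

*(i) For every ordered family $\{A_1,\dots,A_M\}$ and every $\mu\in\mathbb R^n$, the estimator of Section 2 satisfies*
$$\mathbb E\|\hat\mu-\mu\|_p^p-\min_j\mathbb E\|A_jy-\mu\|_p^p\le C\sigma^p\psi_p(n).$$

*(ii) Let $X=I_n$ if $p>1$ and $X=\mathbf 1$ if $p=1$. There is a family $F$ of two Ridge estimators with design $X$ such that $\mathcal R_p(F)\ge c\sigma^p\psi_p(n)$.*

In the worst case, tuning over an arbitrary grid is therefore as hard as choosing between two values. The trivial estimator $\hat\mu=y$ has regret at most $C\sigma^pn$. Unless $p$ is even, no method improves on this guarantee by more than a power of $\log n$.

**Corollary 3.2 (Application to linear shrinkage).** *Let $p>1$, $n\ge n_0$ and $F=\{aI_n:0\le a\le1\}$. Then $c\sigma^p\psi_p(n)\le\mathcal R_p(F)\le C\sigma^p\psi_p(n)$.*

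For $p=2$ the James–Stein estimator has constant regret against this family. The corollary shows that it has no counterpart for any other $p>1$.

The lower bound follows from Theorem 3.1(ii). For the upper bound with $p\neq2$, apply part (i) to increasing finite grids with dense union. The functions $\hat\mu-y$ are uniformly bounded, so they have a weak-$*$ limit point in $L^\infty$. The risk is convex and continuous on $L^p(\mathbb P_\mu)$, hence weakly lower semicontinuous, and the bound passes to the limit.

For $p=1$, Theorem 3.1 settles the worst case over designs. We do not determine the exact order for the particular design $X=I_n$.

## 4. Multiple families of ordered smoothers

Let $\psi_p(n,q)=\psi_p(n)(\log(eq))^{p/(2p-2)}$ if $p$ is even, and $\psi_p(n,q)=\psi_p(n)$ otherwise.

**Theorem 4.1.** *For every $p\ge1$ there are $c,C,c_0,n_0>0$ such that the following holds for $n\ge n_0$ and $1\le q\le\exp(n^{c_0})$. If the finite family $F$ is a union of $q$ ordered families, the estimator of Section 2 has regret at most $C\sigma^p\psi_p(n,q)$. Conversely, some family of Tikhonov regularizers with at most $q$ penalty matrices satisfies $\mathcal R_p(F)\ge c\sigma^p\psi_p(n,q)$.*

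The upper bound for $p=2$ is Theorem 4.1 of [4]. Taking $q=M$ shows what the ordering is worth. For even $p$ it saves a factor $(\log M)^{p/(2p-2)}$. For other $p$, two ordered estimators are already as costly as $\exp(n^{c_0})$ unordered ones.

## 5. Weighted quadratic losses

For the loss $\|\cdot\|_W^2$, use (2.2) with $\operatorname{Crit}(A)=\|Ay-y\|_W^2+2\sigma^2\operatorname{trace}(WA)$, and output $\hat Ay$ without clipping.

**Theorem 5.1.** *Let $W\ne0$ have eigenvalues $w_1\ge\dots\ge w_n\ge0$, and let $\kappa=w_1/w_n\in[1,\infty]$. For $M\ge2$, put*
$$m=\min\{n,\lceil\log(2\min(M,\kappa))\rceil\}.$$
*For every ordered family of at most $M$ matrices, $\hat Ay$ has regret at most $C\sigma^2(w_1+\dots+w_m)$. Conversely, some such family satisfies $\mathcal R_W(F)\ge c\sigma^2(w_1+\dots+w_m)$.*

For example, suppose that $\mu=Xw^*$, that $X$ has full column rank, and that predictions are evaluated on a new design $X'$. The theorem applies on the column space of $X$, and the $w_i$ are the eigenvalues of $(X^TX)^{-1}X'^TX'$. On any grid, the regret is at most $C\sigma^2w_1\log(2\kappa)$.

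As a second example, let $n\ge2$ and $W=I-\mathbf 1\mathbf 1^T/n$, so that errors are measured modulo constants. The worst-case regret is then of order $\sigma^2\min(\log M,n)$. Ignoring a single direction removes the whole benefit of the ordering. The lower bound in Theorem 5.1 uses general ordered smoothers, and we do not claim it for Tikhonov regularizers.

## 6. Proofs

Let $A_*$ be a member of the family with minimal risk; we also use $*$ for its index. We begin with a property of the rule (2.2).

**Lemma 6.1 (Deterministic inequality).** *Let $L$ be any real function of a matrix. Put $\Xi=L-\operatorname{Crit}$ and $J_j=\frac12\{L(A_j)+L(A_*)\}-L(A^{j*})$. Then*
$$2\{L(\hat A)-L(A_*)\}\le5\max_{u,v\in\{\hat\jmath,\hat k,*\}}|\Xi(A^{uv})-\Xi(A_*)|-J_{\hat\jmath}-J_{\hat k}.$$

*Proof.* Write $(j,k)=(\hat\jmath,\hat k)$. The objective at $(j,k)$ is at most the average of its values at $(j,*)$ and $(k,*)$. Hence
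$$2f(A^{jk})+\tfrac12f(A_j)+\tfrac12f(A_k)-f(A^{j*})-f(A^{k*})-f(A_*)$$
is nonpositive for $f=\operatorname{Crit}$. For $f=L$ it equals $2\{L(\hat A)-L(A_*)\}+J_j+J_k$. For $f=\Xi$ it is at most five times the maximum in the statement. ∎

As in [4], we use the metric
$$d(A,A')^2=\mathbb E\|(A-A')y\|^2=\|A-A'\|_F^2+\|(A-A')\mu\|^2.$$
The next lemma is the main geometric observation of that paper.

**Lemma 6.2 (Covering).** *If $A\preceq A'\preceq A''$ belong to an ordered family, then $d(A,A')^2+d(A',A'')^2\le d(A,A'')^2$. A finite ordered family of diameter at most $R$ splits into at most $1+R^2/t^2$ sets of diameter at most $t$.*

*Proof.* The cross term in the expansion of $d(A,A'')^2$ is nonnegative, since $(A''-A')(A'-A)\succeq0$. For the second claim, group the matrices by the value of $\lfloor d(A_{\min},A)^2/t^2\rfloor$. ∎

We will use the following Gaussian inequalities, in which $x\ge2$. For locally Lipschitz $f=f(\varepsilon)$, the Maurey–Pisier inequality [15] gives
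$$\|f-\mathbb Ef\|_{L^x}\le C\sqrt x\,\big\|\,\|\nabla f\|\,\big\|_{L^x}.\tag{6.1}$$
For $f\in C^2$, a second application to $\|\nabla f\|$, as in [1], gives
$$\|f-\mathbb Ef\|_{L^x}\le C\sqrt x\,(\mathbb E\|\nabla f\|^2)^{1/2}+Cx\,\big\|\,\|\nabla^2f\|_{op}\big\|_{L^x}.\tag{6.2}$$
Moment bounds give tail bounds through $\mathbb P(|f|>e\|f\|_{L^x})\le e^{-x}$. If $f\ge0$ is 3-Lipschitz, Gaussian concentration gives
$$\mathbb P\big(f^2<\tfrac12\mathbb Ef^2-Cx\big)\le e^{-x}.\tag{6.3}$$

In Lemmas 6.3–6.6, $F$ is as in Theorem 4.1. We take $c_0$ small and $n_0$ large enough for the finitely many inequalities of the form $C\tau^C\le n^c$ used below. An event is called *typical* if its complement has probability at most $Cn^{-4}$. The event $\Omega=\{\|\varepsilon\|_\infty\le\tau\}$ is typical, and $\|\varepsilon\|\le n$ on $\Omega$.

In the next three lemmas, $p\ge4$ is even and $L(A)=\sum_i\Lambda(\varepsilon_i,r_i)$. Put
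$$\nu=\log(eq),\qquad\alpha=(\nu/n)^{\frac{p-2}{2p-2}},\qquad\rho=\nu/\alpha=n\alpha^{\frac p{p-2}}=\psi_p(n,q).$$
Then $n^{-1/2}\le\alpha\le1$ and $n^{1/3}\le\rho\le n$. With $\xi=A_*y-\mu$ and $\Delta_j=(A_j-A_*)y$, define
$$h_{ji}=\big(|\Delta_{ji}|-(1-|\xi_i|)_+\big)_+,\qquad G_j=\alpha\|\Delta_j\|^2+\|h_j\|^2.$$
The vector $h_j$ records the extra curvature of the loss in coordinates with large error. It will compensate for the large variance of the criterion in those coordinates.

**Lemma 6.3 (The surrogate loss).** *If $C_*$ is large enough, then on $\Omega$,*
$$\|\hat\mu-\mu\|_p^p\le L(\hat A),\qquad L(A_*)\le\|A_*y-\mu\|_p^p,\qquad J_j\ge c(G_j-\rho)\ \text{ for all }j.$$

*Proof.* Let $|z|\le\tau$. For $|r|\le T$ we have $\Lambda=(r-z)^p$. For $|r|\ge T$, the first two terms of $\Lambda$ have second derivative at least $\frac12p(p-1)r^{p-2}$, and the last term has second derivative at most $Cr^{p-2}/C_*$ in absolute value. Therefore
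$$\partial_r^2\Lambda(z,r)\ge c(r-z)^{p-2}\qquad\text{for all }r.\tag{6.4}$$
So $\Lambda(z,\cdot)$ is convex with minimum at $z$, and $\Lambda(z,r)\ge([r]_T-z)^p$. This gives the first claim.

Next,
$$(r-z)^p-\Lambda=\tfrac12(|r|-T)_+^p+(1-\chi(r/T))\{(r-z)^p-r^p\}.$$
This is nonnegative for $|r|\le2T$, and it is at least $(2^{-p-1}-C/C_*)r^p\ge0$ otherwise. The second claim follows.

Finally, (6.4) and homogeneity give
$$J_j\ge c\sum_i\Delta_{ji}^2\int_0^1\min(t,1-t)|\xi_i+t\Delta_{ji}|^{p-2}dt\ge c\sum_i\Delta_{ji}^2(|\xi_i|+|\Delta_{ji}|)^{p-2}.$$
Each summand in the last sum is at least $h_{ji}^2$, because $h_{ji}>0$ implies $|\xi_i|+|\Delta_{ji}|\ge1$. It is also at least $|\Delta_{ji}|^p\ge\alpha\Delta_{ji}^2-\alpha^{p/(p-2)}$. Averaging these two bounds gives the third claim. ∎

**Lemma 6.4 (Increments).** *Let $A=A^{jk}$, $A'=A^{j'k'}$ and $H^2=\max_{u\in\{j,k,j',k'\}}\mathbb E\|h_u\|^2$. For $2\le x\le C\tau$,*
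$$\|\Xi(A)-\Xi(A')\|_{L^x}\le C\sqrt x\,\{d(A,A')+\tau^pH\}+C\tau^{p+1}.$$

*Proof.* Put $B=I-A$ and $B'=I-A'$. Then $\Xi(A)=\sum_i\Phi(\varepsilon_i,r_i,B_{ii})$, where
$$\Phi(z,r,\beta)=\sum_{k=1}^p\Big\{z^kf_k(r)-\sum_{l=0}^k\binom kl\mathbb E[Z^{k-l}]\beta^lf_k^{(l)}(r)\Big\}$$
and $f_k(r)=(-1)^k\binom pkr^{p-k}\chi(r/T)$ for $k\ge1$. For $\beta\in[0,1]$, the function $\Phi$ and its partial derivatives of order at most two are bounded in absolute value by
$$C(1+|z|+\min(|r|,T))^p.\tag{6.5}$$

For smooth compactly supported $f$, we have $\mathbb E[e^{t\varepsilon_i}f(r_i)]=e^{t^2/2}\mathbb Ef(r_i+tB_{ii})$. Differentiate this $k$ times at $t=0$, with $f=f_k$ and with $f=f_k'$. It follows that both $\Phi$ and $\partial_r\Phi$, evaluated at $(\varepsilon_i,r_i,B_{ii})$, have mean zero.

Let $\Phi_z(A),\Phi_r(A),\dots$ denote the vectors of partial derivatives at these points. Then $\nabla\Xi(A)=\Phi_z(A)+B\Phi_r(A)$. Also $\|\nabla^2\Xi(A)\|_{op}\le C(\tau+\|\varepsilon\|_\infty)^p$, which has $L^x$ norm at most $C\tau^p$. By (6.2), it remains to bound the second moment of
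$$\nabla\Xi(A)-\nabla\Xi(A')=[\Phi_z(A)-\Phi_z(A')]+B[\Phi_r(A)-\Phi_r(A')]-D\Phi_r(A'),\tag{6.6}$$
where $D=A-A'$.

Call a coordinate $i$ *heavy* if $|((I-A_u)\mu)_i|>6$ for one of the four indices $u$. Let $\gamma_i=\tau^p$ for heavy $i$ and $\gamma_i=1$ otherwise. Put $\delta_i^2=\mathbb E(Dy)_i^2$, and note that $\delta_i^2\ge(D^2)_{ii}\ge D_{ii}^2$. By the mean value theorem, (6.5), the Cauchy–Schwarz inequality and the equivalence of Gaussian moments, coordinate $i$ of either bracket in (6.6) has second moment at most $C\gamma_i^2\delta_i^2$.

The vector $\Phi_r(A')$ is centered. For a fixed vector $v$, the Poincaré inequality therefore gives
$$\mathbb E\langle v,\Phi_r(A')\rangle^2\le\mathbb E\|\operatorname{diag}(\Phi_{zr}(A'))v+B'\operatorname{diag}(\Phi_{rr}(A'))v\|^2\le C\sum_i\gamma_i^2v_i^2.$$
Sum this over the rows $v$ of $D$. Altogether, the second moment of (6.6) is at most
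$$C\sum_i\gamma_i^2\delta_i^2\le Cd(A,A')^2+C\tau^{2p}\sum_{i\text{ heavy}}\delta_i^2.$$

Fix a heavy $i$. Among the four indices, let $u$ maximize $s=\|\Delta_{ui}\|_{L^2}$, so that $\delta_i\le2s$. There are two cases.

- If $|\mathbb E\xi_i|\ge3$, then $\mathbb P(|\xi_i|<1)\le1/12$, and $h_{ui}=|\Delta_{ui}|$ off this event. Since $\mathbb E\Delta_{ui}^4\le3s^4$, Cauchy–Schwarz gives $\mathbb Eh_{ui}^2\ge s^2/2$.
- If $|\mathbb E\xi_i|<3$, then $s\ge3$ because $i$ is heavy. Since $h_{ui}\ge|\Delta_{ui}|-1$, we get $\|h_{ui}\|_{L^2}\ge2s/3$.

In both cases $\delta_i^2\le9\,\mathbb Eh_{ui}^2$. Hence $\sum_{i\text{ heavy}}\delta_i^2\le36H^2$. ∎

**Lemma 6.5 (Chaining and slicing).** *Fix $\eta\in(0,1)$ depending only on $p$. There is a random variable $Y\ge0$ with $\mathbb EY\le C\rho$ such that, on a typical event,*
$$|\Xi(A^{jk})-\Xi(A_*)|\le\eta(G_j+G_k)+Y\qquad\text{for all }j,k.$$

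*Proof.* We first reduce the size of the family. On $\Omega$, (6.5) gives $|\Xi|\le Cn\tau^p\le n^2$. If $d(A_j,A_*)>n^2$, then $\|\Delta_j\|\ge n^2/2$ and $G_j\ge n^3/4$ on $\Omega$. Such matrices can be discarded.

Moreover, $\|(A-A')y\|\le2n\,d(A,A')$ on $\Omega$. So $\Xi(A)$ and $\sqrt{G_j}$ are $n^3$-Lipschitz for $d$, as functions of $A$ and $A_j$. After halving $\eta$ and adding a constant to $Y$, we may replace the remaining family by a maximal subset that contains $A_*$ and has all mutual distances greater than $n^{-3}$. By Lemma 6.2, we now have $\log|F|\le C\tau$.

As a function of $\varepsilon$, $\sqrt{G_j}$ is 3-Lipschitz. By (6.3) and a union bound, on a typical event,
$$G_j\ge\tfrac12\mathbb EG_j-C\tau\qquad\text{for all }j.\tag{6.7}$$

Let $F_u=\{A_j:\mathbb EG_j\le2^u\rho\}$ for $u=0,1,\dots$. Since $\mathbb EG_j\le2n^4$, we stop at the first $u$ with $2^u\rho\ge2n^4$. Define
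$$S_u=\max_{A_j,A_k\in F_u}|\Xi(A^{jk})-\Xi(A_*)|.$$
The set $F_u$ lies within distance $R=(2^u\rho/\alpha)^{1/2}\le n^3$ of $A_*$. By Lemma 6.2, it has $2^{-s}R$-nets $N_s\subset F_u$ with $N_0=\{A_*\}$ and $|N_s|\le q(1+4^{s+1})$. By separation, $N_s=F_u$ for some $s\le C\tau$.

Approximate $A_j$ and $A_k$ along these nets and take midpoints. At level $s$ this produces at most $e^{x_s}$ links, with $x_s=C(\nu+s)\ge4$. Each link has length at most $3\cdot2^{-s}R$ and satisfies $H^2\le2^u\rho$. The $L^{x_s}$ norm of a maximum of $e^{x_s}$ variables is at most $e$ times the largest of their norms. Lemma 6.4 thus gives
$$\|S_u\|_{L^4}\le C\sum_{s\le C\tau}\Big\{\sqrt{\nu+s}\,\big(2^{-s}R+\tau^p\sqrt{2^u\rho}\big)+\tau^{p+1}\Big\}\le CR\sqrt\nu+C\tau^{p+2}\sqrt{2^u\rho}.$$
Since $R\sqrt\nu=2^{u/2}\rho$ and $\tau^{p+2}\le\sqrt\rho$, we obtain $\|S_u\|_{L^4}\le C2^{u/2}\rho$.

Given $j,k$, consider the first $F_u$ that contains both matrices. By (6.7), the claim holds with
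$$Y=C\tau+S_0+\sum_{u\ge1}(S_u-\eta2^{u-2}\rho)_+.$$
The inequality $\mathbb E(S-t)_+\le\mathbb ES^4/t^3$ bounds the mean of the $u$-th term by $C2^{-u}\rho$. ∎

The next lemma treats the remaining exponents. Here we add $I$ to $F$, as one more ordered family, and let $A_*$ minimize the risk over the enlarged family.

**Lemma 6.6 (The smoothed criterion).** *Suppose that $p$ is not an even integer, and let $L(A)=\|Ay-\mu\|_p^p$. On a typical event, $L(\hat A)\le L(A_*)+C\psi_p(n)$.*

*Proof.* Put $\Xi=L-\operatorname{Crit}$. We first bound its mean. The variables $r_i$ and $(\mu-Ay)_i$ are Gaussian with the same mean, and the variance of the second minus that of the first is $2A_{ii}-1$. By the definition of $k_v$,
$$\mathbb EU(r_i,2A_{ii}-1)=\mathbb EU((\mu-Ay)_i,0).$$
The kernel $k_0$ has integral one, and all its other moments vanish. For $r\ne0$, the function $x\mapsto|r-x|^p$ differs from its Taylor polynomial of degree $\lceil p\rceil-1$ by at most $C|x|^p$. (Treat $|x|\le|r|/2$ and $|x|>|r|/2$ separately.) Hence
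$$\sup_r\big|U(r,0)-|r|^p\big|\le C\int|x|^p|k_0(x)|\,dx\le C\omega^{-p},$$
and $|\mathbb E\Xi(A)|\le C\psi_p(n)$ for every $A\in F$.

Next we localize. Lemma 6.2 with $\mu=0$ provides a $1/n$-net of $F$ in Frobenius norm whose cardinality is at most $e^{C\tau}$. By a union bound, on a typical event contained in $\Omega$,
$$\max_{A\in F}\|(I-A)\varepsilon\|_\infty\le C\sqrt\tau.$$
Jensen's inequality gives $\|(I-A_*)\mu\|_p^p\le\mathbb E\|y-\mu\|_p^p\le Cn$. So on this event $A_*$ satisfies the constraint in the definition of $\hat A$, and every matrix that satisfies the constraint belongs to the deterministic set
$$F'=\{A\in F:\|(I-A)\mu\|_p\le2\tau n^{1/p}\}.$$

It remains to bound the fluctuations on $F'$. Fourier inversion gives
$$\int(1+|x|)^p(|k_v|+|k_v'|)\,dx\le Ce^{5\omega^2}=Cn^{1/(4p)}.$$
Since $\partial_vk_v=k_v''/2$, both partial derivatives of $U$ are bounded by $Cn^{1/(4p)}(1+|r|)^{p-1}$. With $z_i=1+|r_i|+|\varepsilon_i|$, comparison of $\ell_p$ norms yields
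$$\|\nabla\Xi(A)\|\le Cn^{1/(4p)}\Big(\sum_iz_i^{2p-2}\Big)^{1/2}\le Cn^{1-1/(4p)}(n^{-1/p}\|z\|_p)^{p-1}.$$
For $A\in F'$ and $2\le x\le C\tau$, inequality (6.1) now gives
$$\|\Xi(A)-\mathbb E\Xi(A)\|_{L^x}\le C\tau^pn^{1-1/(4p)}\le\psi_p(n).$$
The set $F'$ has diameter at most $n^2$, and on the event above $\Xi$ is $n^C$-Lipschitz on $F'$ for $d$. By Lemma 6.2, $F'$ has an $n^{-C}$-net of cardinality at most $e^{C\tau}$. A union bound gives $\max_{F'}|\Xi|\le C\psi_p(n)$ on a typical event. The claim follows from $\operatorname{Crit}(\hat A)\le\operatorname{Crit}(A_*)$. ∎

We turn to lower bounds. The *Bayes regret* of a prior is its Bayes risk minus the prior mean of the oracle risk. It is a lower bound on the minimax regret.

**Lemma 6.7 (A sparse prior).** *Let $p\ge2$ and $N\ge1$. There are $a\in(0,1)$ and a prior on $\{0,1\}^N$ whose Bayes regret against $\{0,aI_N\}$ is at least $cN^{(p-2)/(2p-2)}$.*

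*Proof.* Let $s=N^{-1/2}$ and $0<\pi\le1/2$. With probability $1-\pi$, set $\mu=0$. Otherwise draw the $\mu_i$ independently from the Bernoulli law with mean $s$. In the second case,
$$\mathbb E|ay_i-\mu_i|^p-\mathbb E|\mu_i|^p\le Ca^p-psa+Csa^2.$$
For $a=cs^{1/(p-1)}$ with $c$ small, this is at most $-c_1s^{p'}$. So on average the oracle improves on the zero estimator by at least $c_1\pi Ns^{p'}$.

Let $\eta_i=\mathbb P(\mu_i=1\mid y)$. The posterior gain from estimating $\mu_i$ by $x$ instead of $0$ is at most
$$\min\{\eta_i,\ p\eta_i|x|-(1-\eta_i)|x|^p\}\le C\eta_i^{p'}.$$
Let $f$ be the density of $y$, $f_i$ its density given $\mu_i=1$, and $f_0$ the standard Gaussian density. Then $\eta_i=\pi sf_i/f$ and $f\ge f_0/2$. Hence
$$\mathbb E\eta_i^2\le2\pi^2s^2\int\frac{f_i^2}{f_0}=2\pi^2s^2e\,(1+(e-1)s^2)^{N-1}\le C\pi^2s^2.$$
Since $1<p'\le2$, the Bayes regret is at least $Ns^{p'}(c_1\pi-C\pi^{p'})$. Take $\pi$ to be a small constant. ∎

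For a law $P$ on $\mathbb R$, denote the one-dimensional Bayes risk by
$$b(P)=\int\inf_z\Big\{\int|z-t|^p\varphi(y-t)\,P(dt)\Big\}dy.$$
In the next two lemmas, $\delta=(12\log n)^{-1/2}$.

**Lemma 6.8 (Indistinguishable priors).** *Let $g$ be a fixed Schwartz function whose Fourier transform vanishes on $[-1,1]$. Suppose that $P_+-P_-$ has density $t\delta^{-1}g(\cdot/\delta)$ for some $t\in[0,1]$. Draw a uniform sign, and then draw $\mu_1,\dots,\mu_n$ independently from the corresponding law $P_\pm$. The Bayes risk is at least $(1-O(n^{-2}))\,n\,b(\bar P)$, where $\bar P=(P_++P_-)/2$.*

*Proof.* The function $f=(P_+-P_-)*\varphi$ has Fourier transform $t\hat g(\delta u)e^{-u^2/2}$, which vanishes for $|u|\le1/\delta$. By Cauchy–Schwarz and Plancherel's theorem,
$$\int|f|\le C\Big(\int|\hat f|^2+|\hat f'|^2\Big)^{1/2}=O(e^{-1/(4\delta^2)})=O(n^{-3}).$$
So the densities $f_\pm$ of $(y_l)_{l\ne i}$ under the two signs satisfy $\int\min(f_+,f_-)\ge1-O(n^{-2})$. In the expression for the risk in coordinate $i$, replace both densities by their minimum. For each fixed $(y_l)_{l\ne i}$, the remaining integral is at least $b(\bar P)$. ∎

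**Lemma 6.9 (Two Ridge estimators).** *Theorem 3.1(ii) holds when $p$ is not an even integer.*

*Proof for $p>1$.* The locally integrable function $|x|^{p-2}$ is not a polynomial, so its distributional Fourier transform is not supported at the origin. Hence some Schwartz function $g$, with $\hat g$ vanishing near 0, satisfies $\int|x|^{p-2}g\ne0$. After taking a real or imaginary part, symmetrizing and rescaling, we may assume that $g$ is real and even, that $\hat g=0$ on $[-1,1]$, and that $\int|g|=2$. Its positive and negative parts $g_\pm$ are then even probability densities.

Put
$$H_\pm(x)=\int|x-t|^pg_\pm(t)\,dt,\qquad H=\tfrac12(H_++H_-).$$
These functions are even, convex and $C^2$. The numbers $c_\pm=H_\pm''(0)$ are positive, and they are distinct by the choice of $g$. As $\theta\downarrow0$,
$$\begin{aligned}O_\pm(\theta)&:=\mathbb EH_\pm(\theta Z/c_\pm)-\frac{\theta^2}{c_\pm}=H_\pm(0)-\frac{\theta^2}{2c_\pm}+o(\theta^2),\\ \mathcal B(\theta)&:=\mathbb E\inf_x\{H(x)-\theta Zx\}=H(0)-\frac{\theta^2}{c_++c_-}+o(\theta^2).\end{aligned}$$
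Both expansions follow by dominated convergence, using $H_\pm''(x)\le C(1+|x|)^p$ and $H(x)-H(0)\ge c\min(x^2,|x|^{\min(p,2)})$. By strict convexity of $x\mapsto1/x$, we can fix $\theta>0$ such that
$$\mathcal B(\theta)>\tfrac12\{O_+(\theta)+O_-(\theta)\}.\tag{6.8}$$

Let $\zeta=\delta^{(p-1)/(2p)}$ and $\pi=\theta\delta^{p-1}/(p\zeta^p)$. As $n\to\infty$, the numbers $\zeta$, $\pi$ and $\delta/\zeta^2$ all tend to zero. Define $P_\pm$ as follows. With probability $1-\pi$, draw from $g_\pm$ and multiply by $\delta$. With probability $\pi$, draw uniformly from $\{-\zeta,\zeta\}$. The two atoms make it worthwhile to move away from zero, and the undetectable shape of the central part determines how far to move.

The two candidates are $a_\pm I$ with $a_\pm=\delta\theta/c_\pm$. For large $n$ they are Ridge estimators with $X=I_n$. Under $P_\pm$, the central part contributes $\delta^p\{\mathbb EH_\pm(\theta Z/c_\pm)+o(1)\}$ to the risk of $a_\pm y_i$. The atoms contribute
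$$\pi\zeta^p\,\mathbb E|1-a_\pm-a_\pm Z/\zeta|^p=\pi\zeta^p\{1-pa_\pm+O(\delta^2/\zeta^2)\}.$$
The risk per coordinate is therefore
$$\pi\zeta^p+\delta^p\{O_\pm(\theta)+o(1)\}.\tag{6.9}$$

To bound $b(\bar P)$ from below, write $z=\delta x$. For the atoms, use $|z\mp\zeta|^p\ge\zeta^p\mp p\zeta^{p-1}z$. In the central part, keep only the points $\delta t$ with $|t|\le\delta^{-1/2}$. Let $H_n$ be defined like $H$, with the integral restricted to these $t$. We obtain
$$b(\bar P)\ge\pi\zeta^p+\delta^p\,\mathbb E\inf_x\Big\{(1-\pi)e^{-\sqrt\delta|Z|-\delta/2}H_n(x)-\theta xe^{-\zeta^2/2}\frac{\sinh(\zeta Z)}\zeta\Big\}.\tag{6.10}$$
We have $H_n\to H$ locally uniformly. By symmetry and Jensen's inequality, $H_n(x)\ge|x|^p/2$ for large $n$. So the infimum in (6.10) converges to $\inf_x\{H(x)-\theta Zx\}$ for each $Z$, and it is bounded below by $-Ce^{C|Z|}$. Fatou's lemma gives
$$b(\bar P)\ge\pi\zeta^p+\delta^p\{\mathcal B(\theta)-o(1)\}.$$
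By Lemma 6.8, (6.8) and (6.9), the Bayes regret is at least $cn\delta^p$.

*Proof for $p=1$.* The sign function is not a polynomial. As above, there is a real odd Schwartz function $g$ with $\hat g=0$ on $[-1,1]$, $\int|g|=2$ and $\int_0^\infty g>0$. Every median of $g_+$ is positive, every median of $g_-$ is negative, and the two densities have the same mean.

Give $g_\pm$ weight $1/2$, add atoms of weight $1/4$ at $-t$ and $t^2$, and translate the result by $t$. For a large constant $t$, this produces two laws $Q_\pm$ with disjoint sets of medians. They have a common mean $\bar m$, and medians $m_\pm$ with $0<m_-<m_+<\bar m$. With $H_\pm(x)=\int|x-u|\,Q_\pm(du)$ and $H=(H_++H_-)/2$, it follows that
$$\inf H>\tfrac12(\inf H_++\inf H_-).$$

Let $P_\pm$ be $Q_\pm$ scaled by $\delta$. For $X=\mathbf 1$, the Ridge fits are $a\bar y\mathbf 1$ with $a\in(0,1)$, where $\bar y$ is the sample mean. Take $a_\pm=m_\pm/\bar m$. Since $\mathbb E|\bar y-\delta\bar m|=O(n^{-1/2})$, the risk per coordinate under $P_\pm$ is $\delta\{\inf H_\pm+o(1)\}$. The truncation used in (6.10), now with $\pi=\theta=0$, gives $b(\bar P)\ge\delta\{\inf H-o(1)\}$. Lemma 6.8, applied to a translate of $g$, completes the proof. ∎

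*Proof of Theorems 3.1 and 4.1.* The upper bounds for $p=2$ are Theorems 3.1 and 4.1 of [4].

For even $p\ge4$, combine Lemmas 6.1, 6.3 and 6.5 with a small $\eta$. On a typical event,
$$\|\hat\mu-\mu\|_p^p\le\|A_*y-\mu\|_p^p+C(Y+\rho).$$
For other $p$, clipping does not increase the loss on $\Omega$, so Lemma 6.6 gives the same inequality with remainder $C\psi_p(n)$. In both cases $|\hat\mu_i-\mu_i|\le T+|\varepsilon_i|$ always holds. By Cauchy–Schwarz, the complement of a typical event contributes at most $C\tau^p/n\le1$ to the risk. This proves the upper bounds.

If $p$ is not even, both lower bounds follow from Lemma 6.9. If $p$ is even, form $l=\max(1,\lfloor\log_2q\rfloor)$ blocks of $N=\lfloor n/l\rfloor$ coordinates. Put independent copies of the prior of Lemma 6.7 on the blocks, and set the remaining coordinates of $\mu$ to zero. Let $F$ consist of the $2^l$ diagonal matrices that equal $0$ or $aI_N$ on each block and vanish elsewhere. Both the Bayes risk and the oracle risk add over blocks. Hence the Bayes regret is at least $clN^{(p-2)/(2p-2)}\ge c\psi_p(n,q)$.

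By continuity, we may replace the zero diagonal entries by a sufficiently small positive number. Each matrix is then of the form $(I+K)^{-1}$ with $K\succ0$. If $q\ge2$, there are at most $q$ of them. If $q=1$, they are two Ridge estimators with $X=I_n$. ∎

*Proof of Theorem 5.1, upper bound.* Let $D_j=A_j-A_*$, and define
$$Q_W(D)=\varepsilon^TWDy-\operatorname{trace}(WD),\qquad\Theta(W)=\max_j\big\{|Q_W(D_j)|-\tfrac1{40}\|D_jy\|_W^2\big\}.$$
Apply Lemma 6.1 with $L(A)=\|Ay-\mu\|_W^2$. Here $J_j=\frac14\|D_jy\|_W^2$ and $\Xi(A)-\Xi(A_*)=2Q_W(A-A_*)$. So the regret is at most $5\,\mathbb E\Theta(W)$.

The function $\Theta$ is subadditive and positively homogeneous. From $|Q_W(D_j)|\le\|\varepsilon\|_W\|D_jy\|_W+\operatorname{trace}W$ we get $\mathbb E\Theta(W)\le11\operatorname{trace}W$. This settles the cases $m=n$ and $w_m=0$.

Otherwise, write $W=W_1+w_mV$, where $V$ has the eigenvectors of $W$ and the eigenvalues $\min(w_i/w_m,1)$. Then $W_1\succeq0$ and $\kappa^{-1}I\preceq V\preceq I$. Both $\operatorname{trace}W_1$ and $mw_m$ are at most $w_1+\dots+w_m$. It therefore suffices to prove $\mathbb E\Theta(V)\le Cm$.

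For symmetric $D$ with $\|D\|_{op}\le1$, put $s^2=\mathbb E\|Dy\|_V^2$. By (6.2),
$$\|Q_V(D)\|_{L^x}\le C\sqrt x\,s+Cx\min(1,s).\tag{6.11}$$
Together with (6.3), this shows that with probability at least $1-2e^{-x}$,
$$|Q_V(D)|-\tfrac1{80}\|Dy\|_V^2\le Cx-s^2/200.\tag{6.12}$$
A union bound gives $\mathbb E\Theta(V)\le C\log(2M)$.

Now let $\kappa<\infty$. On each side of $A_*$ in the ordering, split $F$ into cells according to the value of $l=\lfloor d(A,A_*)^2\rfloor$. By Lemma 6.2, each cell has diameter at most 1. Fix a cell, with smallest member $A'$ and largest member $A''$. For $A$ in the cell, the quantity maximized in $\Theta(V)$ is at most
$$\Big\{|Q_V(A'-A_*)|-\tfrac1{80}\|(A'-A_*)y\|_V^2\Big\}+|Q_V(A-A')|+\|(A''-A')y\|^2.$$
The first term satisfies (6.12) with $s^2\ge l/\kappa$. The last term has $L^x$ norm at most $Cx$ by (6.1). For the middle term, chain along $2^{-u}$-nets of cardinality at most $1+4^u$. By (6.11), its maximum over the cell has $L^x$ norm at most $C\sum_u(x+u)2^{-u}\le Cx$.

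So the maximum over the cell exceeds $t\ge0$ with probability at most $Ce^{-c(t+l/\kappa)}$. Summing over the cells gives $\mathbb P(\Theta(V)>t)\le C\kappa e^{-ct}$. Hence $\mathbb E\Theta(V)\le C\log(2\kappa)$, as required.

*Lower bound.* Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $W$. Lemma 6.7 with $p=2$ and $N=1$, applied along $u_1$, gives regret at least $cw_1$. This suffices when $m$ is bounded by an absolute constant.

Otherwise put $l=\lfloor m/10\rfloor$, so that $l<n$, $2^l\le M$ and $\kappa\ge e^{10l}/6$. Work in the span of $u_1,\dots,u_l,u_n$, with an orthonormal basis in which $\sqrt{l+1}\,u_n$ is the vector $\mathbf 1$. Enumerate the vectors $\sum_{i\le l}\pm u_i$ as $v_1,\dots,v_{2^l}$. In this basis, define
$$A_j=4^{-l}\operatorname{diag}(v_j+2j\sqrt l\,\mathbf 1),\qquad\mu^{(j)}=4^l\mathbf 1+v_j,$$
and extend $A_j$ by zero on the orthogonal complement.

The entries of $v_j$ lie in $[-\sqrt l,\sqrt l]$. So the diagonal entries of $A_j$ are nonnegative, nondecreasing in $j$, and at most $3\sqrt l\,2^{-l}\le1$. The family is therefore ordered. Under $\mu=\mu^{(j)}$,
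$$A_jy-\mu=(2j\sqrt l-4^l)\mathbf 1+A_j(v_j+\varepsilon).$$
Hence the oracle risk is at most $Cl\,16^lw_n+Cl^24^{-l}w_1$, which is an arbitrarily small multiple of $w_1$ once $l$ is large.

On the other hand, if $j$ is drawn uniformly, the numbers $u_i^T\mu$ for $i\le l$ are independent signs observed in unit Gaussian noise. The Bayes risk is thus at least $c(w_1+\dots+w_l)$, and $w_1+\dots+w_l\ge(l/m)(w_1+\dots+w_m)$. ∎
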